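# Beyond Linear Readouts: Sharp Worst-Case Limits of Data-Free Distillation for Multi-Head Attention Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial Semantic Distillation (SSD) trains a student on synthetic images to match a teacher's attribution maps as well as its logits. Its synthetic-to-real guarantee is known only for linear-readout students. We determine how far the guarantee extends to one attention layer with linear output and bounded values, acting on $N$ patchwise tokens from a vocabulary of size $V$. Student and teacher differ by $H$ heads, with $N\ge2H$. The synthesizer knows the real law of a single patch and fixes its pool before training.

Fix $H$, $N$, the number of classes and a target error. For the best synthesizer in the worst case, the synthetic squared error that certifies this target on real data is $\Theta(V^{-\lfloor\log_2H\rfloor})$ with maps. With logits alone it is $\Theta(V^{1-s})$, where $s$ is the largest integer with $\binom{s}{\lfloor s/2\rfloor}\le H$. For every such pool there is a compatible real law on which a three-head student with sharp attention has chance accuracy, although its KL-plus-SSD objective is $O(1/V)$. If attention weights have bounded ratios, map matching gives a bound free of $V$. That bound is a power law with optimal exponent $1/(\lfloor\log_2H\rfloor+1)$.

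## 1. Introduction

Data-free knowledge distillation (DFKD) replaces the training set of a teacher by a synthetic pool. The student never sees a real image, so a guarantee has to convert agreement on the pool into agreement on real data.

He et al. [1] give such a guarantee for the SSD loss of their method UniDFKD. Their Theorem B.5 bounds the real risk linearly in the synthetic losses, up to approximation terms. The factor $\kappa_{\mathrm{patch}}$ in this bound asks only that the pool cover individual patch features. A pool with the correct patch law has $\kappa_{\mathrm{patch}}\le1$, however its patches are combined into images.

That theorem assumes a student that averages its patch features. Several of the largest gains in [1] are obtained with Vision Transformer students, which pool by attention. This leaves a question: *how much of the guarantee survives attention pooling, even with the best possible synthesizer?*

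The answer depends on how many different tokens must appear together before a disagreement between student and teacher becomes visible. For $H$ heads, the largest possible numbers are

$$
m(H)=\lfloor\log_2H\rfloor+1\ \text{ for maps},\qquad
s(H)=\max\Big\{k:\tbinom{k}{\lfloor k/2\rfloor}\le H\Big\}\ \text{ for logits}.
$$

We write $m$ and $s$ for short. They satisfy $m\le s\le H$, and $s-m=\frac12\log_2\log_2H+O(1)$ as $H\to\infty$.

| Heads $H$ | 1 | 2 | 3 | 4 | 6 | 9 | 12 | 24 |
|---|---|---|---|---|---|---|---|---|
| Maps, $m-1$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| Logits, $s-1$ | 0 | 1 | 2 | 2 | 3 | 3 | 4 | 5 |

*Table 1. The synthetic error must be of order $V$ to the minus this exponent. The column $H=1$ includes two linear readouts.*

We make three contributions, all for one attention layer on patchwise tokens with $N\ge2H$ patches.

- We prove that $m$ and $s$ are the exact numbers of distinct tokens per image needed to test whether $H$ heads, soft or hard, cancel.
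- For bounded values and a known patch law, we find the optimal dependence of the guarantee on $V$, with and without maps. The lower bound covers every pool fixed in advance and holds for the actual KL and cosine losses.
- For bounded weight ratios, we find the optimal power law for map matching. For arbitrary weights, we show that knowing the law of patch pairs removes the dependence on $V$ from map matching.

## 2. Related Work

### 2.1. Spatial Supervision in Distillation

DeepInversion [2] constrains synthesis by channel statistics, and CAT-KD [3] transfers class activation maps. The closest earlier results are Theorems B.5 and B.6 of [1]. The first is the bound above. The second separates SSD from logit matching on one chosen pool. Both concern linear-readout students. We treat attention readouts and optimize over pools. Qin et al. [4] report experimental failures of attention transfer, which they trace to architectural mismatch. Our power law is a transfer exponent in the sense of Hanneke and Kpotufe [5].

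### 2.2. Attention Heads and Choice Models

Lower bounds on the size of one attention layer appear in [6], and an exact head hierarchy based on parity appears in [7]. These works ask which functions can be represented. We ask which inputs expose a difference between two readouts.

An attention map resembles a mixture of multinomial logit models. Identification of such mixtures from small choice sets is studied in [8, 9], mainly for two components. Inclusion–exclusion gadgets like our map detector are familiar in choice theory, where Möbius inversion goes back to Block and Marschak [10].

We borrow three further ideas. Lemma A.1 is a form of the support bound behind the neighborliness of marginal polytopes [11]. Step 2 in Sec. C.2 adapts the leading-monomial argument from polynomial identity testing [12, 13]. The logit detector uses symmetric chain decompositions [14]. We know of no earlier source for the Sperner threshold $s$ or for the optimal transfer rates.

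## 3. Revisiting the Patch-Level Guarantee

### 3.1. The Role of the Readout

An image is a sequence $x\in\mathcal V^N$ of tokens, with $|\mathcal V|=V$. There are $C$ classes. A *head* has weights $w_h:\mathcal V\to(0,\infty)$ and values $v_h:\mathcal V\to\mathbb R^C$. A *readout* with $H$ heads has map and logits

$$
M(x)[n]=\sum_{h=1}^H\frac{w_h(x_n)}{\sum_{j}w_h(x_j)}\,v_h(x_n),\qquad z(x)=\sum_{n=1}^NM(x)[n].\tag{1}
$$

This is the Vision Transformer attribution map of [1], with the logits read linearly from it. A head with constant weights is a linear readout. We set $\|M\|^2=N\sum_n\|M[n]\|_2^2$, so that $\|z\|_2\le\|M\|$.

The difference $F$ between a student and a teacher is again a readout, with at most as many heads as the two have together. Let $\mathcal F_H$ be the class of $H$-head readouts with all $\|v_h(a)\|_2\le1$. For a law $Q$ on images, put

$$
\mathcal E_Q^{\rm logit}(F)=\mathbb E_Q\|z\|_2^2,\qquad \mathcal E_Q^{\rm map}(F)=\mathbb E_Q\|M\|^2 .
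$$

The *patch law* of a real law $P$ is the law $q$ of the token at a uniformly random position.

**Relation to the training losses.** Let $\mathcal R^{\rm KL}_Q$ be the mean of the KL loss $\ell_{\rm KL}$, scaled by the squared temperature. Let $\mathcal L_{{\rm SSD},Q}$ be the mean, over images and classes, of one minus the cosine between the student and teacher maps. Let $\Pi$ center a vector over the classes. We use two facts from [1, Sec. B.3].

First, a logit difference $z$ satisfies

$$
c\,\|\Pi z\|_2^2\le\ell_{\rm KL}\le\tfrac14\|\Pi z\|_2^2,\tag{2}
$$

where $c>0$ depends only on $C$, the temperature and a bound on both models' logits.

Second, give $\mathbb R^N$ the root-mean-square norm and write $\bar u$ for the mean of $u$. If $|\cos(u,\mathbf 1)|\ge\eta>0$ and $\|u'\|\le B$, then

$$
\|u'-u\|^2\le2\eta^{-2}(\bar u'-\bar u)^2+2(1+2\eta^{-2})B^2\big(1-\cos(u,u')\big).
$$

For bounded values that sum to zero over the classes, the KL loss is therefore equivalent to $\mathcal E^{\rm logit}$. Suppose also that every teacher map $u$ on the pool has $|\cos(u,\mathbf 1)|\ge\eta$. Then $\mathcal E_Q^{\rm map}$ is at most a constant times $\mathcal R_Q^{\rm KL}+\mathcal L_{{\rm SSD},Q}$, and the constant does not depend on $V$.

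### 3.2. Why Does Patch Coverage Fail for Attention?

For a linear readout, $\mathcal E_Q^{\rm map}$ depends only on the patch law of $Q$. Softmax normalization breaks this, because each map entry depends on the other patches.

Suppose that tokens have two types and many hidden levels. Take two heads with opposite values. Both attend to the highest level present, but they break a tie between the types in opposite ways. They cancel unless the two types tie. Real images may always contain a tie, while the patch law says nothing about which tokens share a level. A synthesizer then has to guess, and more heads can hide a tie among more types.

## 4. Sharp Limits for Attention Readouts

### 4.1. Overview

We first bound the number of tokens in a hidden interaction, and then turn this bound into transfer guarantees. Throughout, $N\ge2H$.

The guarantees are attained by *mosaic pools*. Given token laws $q_1,\dots,q_k$, draw $a_i\sim q_i$ independently. Draw $(n_1,\dots,n_k)$ uniformly from the nonnegative integer vectors with sum $N$. Output an image with $n_i$ copies of $a_i$.

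### 4.2. What the Heads Can Hide

A *limit readout* is one obtained by letting the weight ratios of the heads converge in $[0,\infty]$. This includes ordinary softmax heads and hard attention.

**Theorem 1 (sparse images determine a readout).** *Consider a limit readout with $H$ heads.*

1. *If its map vanishes on all images with at most $m$ distinct tokens, it vanishes on all images.*
2. *If its logits vanish on all images with at most $s$ distinct tokens, they vanish on all images.*

*Neither $m$ nor $s$ can be lowered.*

### 4.3. The Optimal Tolerance

For $\bullet\in\{\mathrm{map},\mathrm{logit}\}$, define the *tolerance*

$$
\delta^\bullet(V,\varepsilon)=\inf_q\ \sup_Q\ \inf\big\{\mathcal E_Q^\bullet(F):F\in\mathcal F_H,\ P\text{ has patch law }q,\ \mathcal E_P^{\rm logit}(F)\ge\varepsilon\big\}.
$$

The supremum runs over all laws on images. Thus $\delta^\bullet$ is the synthetic error below which the best synthesizer can certify a real error below $\varepsilon$.

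**Theorem 2 (optimal tolerance).** *Fix $H$, $N$, $C$ and $\varepsilon\in(0,1)$. As $V\to\infty$,*

$$
\delta^{\rm map}(V,\varepsilon)=\Theta\big(V^{1-m}\big),\qquad \delta^{\rm logit}(V,\varepsilon)=\Theta\big(V^{1-s}\big).
$$

In this worst case, maps are worth a factor of order $V^{s-m}$. The obstruction persists for the training objective of [1].

**Theorem 3 (chance accuracy against every pool).** *Let $C\ge2$, $k=m$ and $L=\lfloor V/(Ck)\rfloor\ge1$. There are a linear-readout teacher and real laws $P_\pi$ with the following properties.*

1. *The teacher has accuracy $1$ on every $P_\pi$.*
2. *For each position $n$, the joint law of the label and $x_n$ does not depend on $\pi$.*
3. *For every pool $Q$, temperature and $\lambda\ge0$, there are $\pi$ and a student with $H+1$ heads and values of norm at most $2$ whose accuracy on $P_\pi$ is $1/C$, while*

$$
\mathcal R_Q^{\rm KL}+\lambda\,\mathcal L_{{\rm SSD},Q}\le2(1+2\lambda)(N/L)^{k-1}.
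$$

*For $\lambda=0$, the same statement holds with $k=s$.*

**Reading Theorem 3.** The pool may depend on the teacher and on the class-conditional law of the patch at every position. These laws determine the channel statistics of every patchwise layer. They also determine the teacher's batch-averaged attribution, which UniDFKD uses as a spatial prior. None of this information helps. Taking $H=2$ gives a student with three heads and an objective of order $1/V$.

### 4.4. Bounded Attention

The students of Theorem 3 use very sharp attention. Let $\mathcal F_{H,R}\subset\mathcal F_H$ consist of the readouts whose weights lie in $[1,R]$.

**Theorem 4 (optimal power law).** *Let $R\ge2$.*

1. *Let $Q$ be the mosaic pool with $m$ tokens, all drawn from $q$. For every $P$ with patch law $q$ and every $F\in\mathcal F_{H,R}$,*
$$
\mathcal E_P^{\rm logit}(F)\le\mathcal E_P^{\rm map}(F)\le K\,\mathcal E_Q^{\rm map}(F)^{1/m},
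$$
*where $K$ depends only on $H$, $R$ and $C$.*
2. *For all large $V$ there is a patch law $q$ with the following property. For every pool $Q$, some $P$ with patch law $q$ and some $F\in\mathcal F_{H,2}$ satisfy*
$$
\mathcal E_P^{\rm logit}(F)\ge c/V,\qquad\mathcal E_Q^{\rm map}(F)\le c'/V^{m},
$$
*where $c,c'>0$ depend only on $H$ and $N$.*

No synthesizer that knows only $q$ can therefore obtain an exponent above $1/m$ with a constant free of $V$. In particular, such a bound can be linear only for $H=1$.

### 4.5. Pair Statistics

The *pair law* $q_2$ of $P$ is the joint law of the tokens at two independent uniform positions.

**Proposition 5 (pairs suffice with maps).** *Let $Q$ draw $x_1\sim q$, and then draw $x_2,\dots,x_N$ independently from $q_2(\cdot\mid x_1)$. For every $\varepsilon>0$ there is $\delta=\delta(H,N,\varepsilon)>0$ such that, for every $F\in\mathcal F_H$, $\mathcal E_Q^{\rm map}(F)<\delta$ implies $\mathcal E_P^{\rm logit}(F)<\varepsilon$.*

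## 5. Conclusion

Patch coverage is enough for linear readouts because their map entries do not interact. With one layer of $H$ attention heads, a disagreement can require $m$ tokens to appear in the map and $s$ tokens to appear in the logits. These numbers give the optimal worst-case tolerances when only the patch law is known. With bounded weights, the linear guarantee for map matching becomes a power law with exponent $1/m$.

---

# Supplementary Material

## Overview

- **Sec. A** proves the two implications in Theorem 1.
- **Sec. B** gives the constructions behind all impossibility statements.
- **Sec. C** proves the transfer guarantees.
- **Sec. D** discusses the scope of the results.

## A. Sparse Images Determine a Readout

**Setup.** Describe head $h$ by its ratios $\rho_h(a,b)=w_h(b)/w_h(a)$. Limit heads form the closure of these matrices in $[0,\infty]^{\mathcal V\times\mathcal V}$, which is compact. A limit head splits the tokens into ordered *tiers*. Ratios are finite and positive inside a tier, and are $0$ or $\infty$ between tiers. On an image, the head acts as a softmax on the highest tier present.

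Let $p$ be a nonnegative real vector on $\mathcal V$ with nonempty support $S$. For $a\in S$, put

$$
M_a(p)=\sum_h\frac{p_a\,v_h(a)}{\sum_{b\in S}p_b\,\rho_h(a,b)},\qquad z(p)=\sum_{a\in S}M_a(p).
$$

These expressions are continuous in the ratios, because each denominator is at least $p_a$. If $p$ counts the tokens of an image $x$, then $M(x)[n]=M_{x_n}(p)/p_{x_n}$ and $z(x)=z(p)$.

We use two standard facts.

- **(F1)** Let $d'\ge d$ be nonnegative integers. A polynomial of degree at most $d$ that vanishes at all nonnegative integer points of the hyperplane $\sum_ip_i=d'$ vanishes on that hyperplane. This is Lagrange interpolation on a simplex.
- **(F2)** Let $\ell_i$ be pairwise nonproportional nonzero linear forms. Then the functions $1/\ell_i$ are linearly independent. If $u_i$ are linear forms and $\sum_iu_i/\ell_i=0$, then each $u_i$ is a multiple of $\ell_i$. Both claims follow by clearing denominators and using unique factorization.

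**Lemma A.1 (counting atoms).** *Let $\nu\ne0$ be a finitely supported signed measure on $[0,\infty]^I$. Suppose that, for every $U\subsetneq I$, its marginal $\nu_U$ vanishes on $[0,\infty)^U$. Then $\nu$ has at least $2^{|I|}$ atoms. Moreover, for each $c\in I$, at least two slices $\{\theta_c=\mathrm{const}\}$ contain at least $2^{|I|-1}$ atoms each.*

*Proof.* On the support of $\nu$ we can write $1[\theta_i=\infty]=1-\sum_{r<\infty}1[\theta_i=r]$ with a finite sum. Hence every proper marginal vanishes everywhere.

Now use induction on $|I|$, the case $I=\emptyset$ being trivial. The slices in coordinate $c$ sum to the marginal on $I\setminus\{c\}$, which is zero. So at least two slices are nonzero. A proper marginal of a slice is a slice of a proper marginal of $\nu$, and therefore vanishes. The induction hypothesis applies to both slices. ∎

### Proof of the two implications in Theorem 1

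We treat one class at a time, so the values are scalars.

**Step 1: real compositions.** Fix a support $S$ with $|S|\le H$. On it, each of $M_a$ and $z$ is a ratio of homogeneous polynomials of the same degree, which is at most $H$. The count vectors of images with support $S$ are the vectors $\mathbf 1+n$, where $n\ge0$ is an integer vector with sum $N-|S|\ge H$. By (F1), vanishing on these images implies vanishing at every real $p$ with support $S$.

Suppose the conclusion fails. Let $T$ be a minimal support on which the map, or respectively the logit, is not identically zero as a function of real $p$. Put $t=|T|$. Then $t>m$, or respectively $t>s$. We obtain a contradiction by proving $H\ge2^{t-1}$ for maps and $H\ge\binom t{\lfloor t/2\rfloor}$ for logits.

**Step 2: maps.** Choose $a\in T$ such that $M_a$ is not identically zero on support $T$. Put $I=T\setminus\{a\}$ and

$$
\nu=\sum_hv_h(a)\,\delta_{\rho_h(a,\cdot)|_I}.
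$$

For $U\subseteq I$, on the support $U\cup\{a\}$ we have

$$
M_a(p)=\sum_{\theta\in[0,\infty)^U}\frac{p_a\,\nu_U(\theta)}{p_a+\langle\theta,p_U\rangle}.
$$

Taking $U=I$ shows that $\nu\ne0$. By minimality of $T$ and (F2), the hypothesis of Lemma A.1 holds. Hence $H\ge2^{t-1}$.

**Step 3: logits, merging the heads.** On a support $S$, each head has an *active vector* $w\in[0,\infty)^S$. It lists the head's weights on the highest tier that meets $S$, normalized to have sum one. Let $v_w^S$ be the sum of $v_h$ over the heads with active vector $w$. Then

$$
z(p)=\sum_w\frac{\sum_ap_aw_av^S_w(a)}{\sum_ap_aw_a}.
$$

Call $w$ *live* on $S$ if $v_w^S$ is not constant on $\operatorname{supp}w$. By (F2), no vector is live on a proper subset of $T$.

For distinct $a,b\in T$ and $r\in(0,\infty)$, put $I=T\setminus\{a,b\}$ and

$$
\nu_{a,b,r}=\sum_{h:\,\rho_h(a,b)=r}\big(v_h(b)-v_h(a)\big)\,\delta_{\rho_h(a,\cdot)|_I}.
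$$

Let $U\subseteq I$ and $S=U\cup\{a,b\}$. The marginal of this measure at $\theta\in[0,\infty)^U$ equals $v_w^S(b)-v_w^S(a)$, where $w$ is proportional to $(1,r,\theta)$. So Lemma A.1 applies whenever $\nu_{a,b,r}\ne0$. This happens if some active vector on $T$ has $w_a>0$, $w_b=rw_a$ and $v^T_w(a)\ne v^T_w(b)$.

**Step 4: logits, three cases.** From now on, "live" means live on $T$.

*Case 1: a live vector $w$ has at least three tokens in its support.* Choose $a,b,c$ in this support such that $v^T_w(a)$ differs from both $v^T_w(b)$ and $v^T_w(c)$. Put $r=w_b/w_a$ and $r'=w_c/w_a$.

Lemma A.1 for $\nu_{a,c,r'}$ gives $2^{t-2}$ heads with $\rho_h(a,c)=r'$. Its slice statement for $\nu_{a,b,r}$ gives $2^{t-3}$ heads with $\rho_h(a,c)\ne r'$. Therefore

$$
H\ge3\cdot2^{t-3}\ge\tbinom t{\lfloor t/2\rfloor}.
$$

The last inequality is an equality at $t=3$, and the binomial coefficient at most doubles when $t$ increases by one.

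*Case 2: two live vectors have the same support $\{a,b\}$.* They have different ratios $r$, and each accounts for at least $2^{t-2}$ heads. Thus $H\ge2^{t-1}\ge\binom t{\lfloor t/2\rfloor}$.

*Case 3: the live vectors have distinct two-element supports.* Fix a linear order $\prec$ on $T$. For nonempty $S\subseteq T$, put $p_a=\tau^{\operatorname{rank}(a)}$ on $S$ and let $\tau\to\infty$. Each head then selects the maximum of $S$ in a linear order, which compares tiers first and uses $\prec$ inside a tier. The limit $z^\prec(S)$ vanishes for $S\ne T$.

We can choose $\prec$ so that $z^\prec(T)\ne0$. If no vector is live, then $z$ is a nonzero constant on support $T$, and any order works. Otherwise, take a live vector with support $\{a,b\}$. Consider two orders that differ only by swapping $a$ and $b$ in adjacent positions. The swap changes the term of this vector and no other term. So one of the two orders works.

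A head with order $a_1<\dots<a_t$ now contributes

$$
v(\max S)=\sum_{j=1}^t\big(v(a_j)-v(a_{j+1})\big)\,1\big[S\subseteq\{a_1,\dots,a_j\}\big],\qquad v(a_{t+1}):=0 .
$$

The functions $1[S\subseteq U]$, for nonempty $U\subseteq T$, are triangular under inclusion. They form a basis of the functions of nonempty $S\subseteq T$. Since $z^\prec$ is a nonzero multiple of

$$
1[S=T]=\sum_{U\subseteq T}(-1)^{t-|U|}\,1[S\subseteq U],\tag{3}
$$

every nonempty $U$ must be an initial segment of some head's order. Each head has one initial segment of size $\lfloor t/2\rfloor$. Hence $H\ge\binom t{\lfloor t/2\rfloor}$. ∎

## B. Hidden Co-occurrence

**Construction: the real laws.** Let $k\le N$ and $L=\lfloor V/(Ck)\rfloor$. Tokens are triples $(y,i,j)\in[C]\times[k]\times[L]$, consisting of a label, a *part* and a *variant*. All readouts treat any leftover tokens as copies of $(1,1,1)$.

For permutations $\pi=(\pi_1,\dots,\pi_k)$ of $[L]$, the *level* of $(y,i,j)$ is $\pi_i(j)$. Fix a surjection $\iota:[N]\to[k]$. The law $P_\pi$ draws a label $Y$ and a level $\ell$ independently and uniformly, and sets

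$$
x_n=\big(Y,\ \iota(n),\ \pi_{\iota(n)}^{-1}(\ell)\big).
$$

The law of $(Y,x_n)$ does not depend on $\pi$.

Let $S_\pi(x)$ be the set of parts that occur at the highest level in $x$. Put $A_\pi=\{x:S_\pi(x)=[k]\}$. Then $P_\pi(A_\pi)=1$.

**Lemma B.1 (every pool misses some matching).** *For every $Q$, some $\pi$ satisfies $Q(A_\pi)\le(N/L)^{k-1}$.*

*Proof.* Fix $x$ and draw $\pi$ uniformly. If some part is absent from $x$, then $x\notin A_\pi$. Otherwise, $x\in A_\pi$ means that the highest levels of the $k$ parts coincide. These levels are independent, and each takes any given value with probability at most $N/L$. So $\Pr_\pi(x\in A_\pi)\le(N/L)^{k-1}$. Average over $x\sim Q$. ∎

**Construction: the detectors.** Given a linear order on the parts, define a head with weights

$$
w=\tau^{\,k\cdot\text{level}+\operatorname{rank}(\text{part})}.
$$

As $\tau\to\infty$, it attends uniformly to the top-level patches whose part is the maximum of $S=S_\pi(x)$. The values below are scalars.

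*Map detector.* For each $U\subseteq\{2,\dots,k\}$, take an order in which exactly the parts in $U$ lie above part $1$. Give this head the value $(-1)^{|U|}$ on part $1$ and $0$ elsewhere.

In the limit, the map is zero if $1\notin S$. Otherwise it is spread evenly over the top-level patches of part $1$, with total

$$
\sum_{U\subseteq\{2,\dots,k\}\setminus S}(-1)^{|U|}=1[S=[k]].
$$

These $2^{k-1}$ heads thus have $M=0$ off $A_\pi$. On $A_\pi$ they have $z=1$ and $\|M\|^2\le N$.

*Logit detector.* The subsets of $[k]$ can be partitioned into $\binom k{\lfloor k/2\rfloor}$ chains in which consecutive sets differ by one element [14]. For each chain, take an order of the parts for which all sets in the chain are initial segments. Give part $i$ the value $\sum(-1)^{k-|U|}$, summed over the sets $U\ni i$ in the chain. The signs alternate, so this value lies in $\{0,\pm1\}$.

An initial segment contains $\max S$ exactly when it contains $S$. By (3), the limiting heads sum to $z=1_{A_\pi}$.

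**Verification: optimality in Theorem 1.** Use one label and one variant, so that the vocabulary is $[k]$. The map detector with $k=m$ and the logit detector with $k=s$ each use at most $H$ heads. The map of the first and the logit of the second vanish exactly on the images with fewer than $k$ distinct tokens. ∎

**Verification: the upper bounds on $\delta^\bullet$ in Theorem 2.** Use the corresponding detector, with its values multiplied by a unit vector. Let $q$ be the common patch law of the $P_\pi$. Given $Q$, choose $\pi$ by Lemma B.1.

There are finitely many images, so convergence in $\tau$ is uniform. The real error tends to $1>\varepsilon$, and the synthetic error has limit at most $N(N/L)^{k-1}$. A large finite $\tau$ gives $\delta^\bullet=O(V^{1-k})$. ∎

**Verification: Theorem 3.** The teacher has one constant-weight head, with value $\Pi e_y$ on tokens of label $y$. Its logits on $P_\pi$ are $\Pi e_Y$, so it is always correct.

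Given $Q$, choose $\pi$ by Lemma B.1. The student is the teacher plus the map detector, with the detector's values multiplied by $2\Pi e_1$. On $P_\pi$, the student's logits tend to $\Pi(e_Y+2e_1)$. For large $\tau$ it always predicts class $1$, so its accuracy is $1/C$.

Off $A_\pi$, the student's maps and logits tend to the teacher's. The teacher's class maps are never zero, so both losses tend to zero there. On $A_\pi$, the SSD loss is at most $2$, and the limiting KL loss is at most $1$ by (2). The objective therefore has limit superior at most $(1+2\lambda)(N/L)^{k-1}$. Take $\tau$ large. For $\lambda=0$, use the logit detector instead. ∎

**Verification: Theorem 4(2).** Use the real laws with one label, $k=m$ and $L=\lfloor V/m\rfloor$. Let $t_i$ be the token of part $i$ at level $1$, and let $n_i$ count it in the image.

For each $U\subseteq\{2,\dots,m\}$, take a head with weight $2$ on the tokens $t_i$ with $i\in U$, and weight $1$ elsewhere. Its value is $(-1)^{|U|}$ times a fixed unit vector on $t_1$, and $0$ elsewhere. Along this vector, the map at a copy of $t_1$ equals

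$$
\sum_U\frac{(-1)^{|U|}}{N+\sum_{i\in U}n_i}=\int_0^\infty e^{-Nu}\prod_{i=2}^m\big(1-e^{-n_iu}\big)\,du .
$$

So the map vanishes unless all of $t_1,\dots,t_m$ occur. When they all occur, this entry lies between a positive constant depending only on $H,N$ and $1/N$. In particular, $\|M\|^2\le1$ always.

Under $P_\pi$, all the $t_i$ occur with probability $1/L$, which gives $\mathcal E_{P_\pi}^{\rm logit}\ge c/V$. For a fixed image and uniform $\pi$, they all occur with probability at most $(N/L)^m$. Averaging over $Q$ gives some $\pi$ with $\mathcal E_Q^{\rm map}\le(N/L)^m$. ∎

## C. Transfer Guarantees

We use two observations. First, $\|z\|_2\le H$ on $\mathcal F_H$, so

$$
\mathcal E_P^{\rm logit}\ge\varepsilon\quad\Longrightarrow\quad P\big(\|z\|_2^2\ge\varepsilon/2\big)\ge p_*:=\frac{\varepsilon}{2H^2}.\tag{4}
$$

Second, if a real image contains a token from a set $B$ with probability at least $p$, then $q(B)\ge p/N$.

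### C.1. The Lower Bounds on $\delta^\bullet$ in Theorem 2

Let $k=m$ for maps and $k=s$ for logits. The *error* of an image is $\|M\|^2$ or $\|z\|_2^2$, respectively.

**Step 1: witnesses.** We claim that some $\delta_0=\delta_0(H,N,C,\varepsilon)>0$ has the following property. If $F\in\mathcal F_H$ and $\|z(x)\|_2^2\ge\varepsilon/2$, then some image made of at most $k$ distinct tokens of $x$ has error at least $\delta_0$.

Restrict $F$ to the at most $N$ tokens of $x$. Up to relabeling, there are finitely many choices of $x$. For each choice, the limit readouts with values in the unit ball and $\|z(x)\|_2^2\ge\varepsilon/2$ form a compact set. The largest error among images with at most $k$ distinct tokens is continuous on this set. By Theorem 1 it is positive there, which proves the claim.

**Step 2: sampling a witness.** Call an image a *witness* if it has at most $k$ distinct tokens and error at least $\delta_0$. Let $B$ be the set of tokens that occur in witnesses. If $\mathcal E_P^{\rm logit}\ge\varepsilon$, then (4) and Step 1 give $q(B)\ge p_*/N$.

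Let $Q$ be the mosaic pool with $q_1=q$ and with $q_2,\dots,q_k$ uniform on $\mathcal V$. There are at most $(N+1)^{k-1}$ count vectors. Given $a_1\in B$, the pool produces a rearrangement of a witness with probability at least $(V(N+1))^{1-k}$. Rearrangement preserves the error, so

$$
\mathcal E_Q^\bullet(F)\ge\frac{\delta_0\,p_*}{N}\,\big(V(N+1)\big)^{1-k}.\qquad∎
$$

### C.2. Proof of Theorem 4(1)

It suffices to treat scalar values and sum over the classes. Here $\lesssim$ hides constants that depend only on $H$ and $R$. For a token $a$, a tuple of tokens $b=(b_i)$ and a multi-index $\beta$, define

$$
\mu_\beta(a;b)=\sum_hv_h(a)\prod_i\rho_h(a,b_i)^{\beta_i}.
$$

These are the moments of a signed measure with at most $H$ atoms, whose coordinates lie in $[1/R,R]$.

**Step 1: moments control the map.** Put $a=x_n$ and $\xi_h=\frac1N\sum_j\rho_h(a,x_j)\in[1/R,R]$. Then $NM[n]=\sum_hv_h(a)/\xi_h$. The polynomial

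$$
\frac{1-\prod_h(1-\xi/\xi_h)}{\xi}
$$

has degree $H-1$ and bounded coefficients, and it equals $1/\xi_h$ at each $\xi_h$.

Draw $b_1,\dots,b_{H-1}$ as independent uniform patches of $x$. For $j<H$, the sum $\sum_hv_h(a)\xi_h^j$ is the mean of $\mu_\beta(a;b)$, where $\beta$ has $j$ ones followed by zeros. Drawing $a$ as another independent uniform patch, we obtain

$$
\|M(x)\|^2\lesssim\mathbb E_{a,b}\max_{|\beta|<H}\mu_\beta(a;b)^2.\tag{5}
$$

**Step 2: sparse moments suffice.** We claim that every signed measure with at most $H$ atoms in $[0,R]^{H-1}$ satisfies

$$
\max_{|\beta|<H}|\mu_\beta|\lesssim\max_{|\beta|<H,\ |\operatorname{supp}\beta|\le m-1}|\mu_\beta|.\tag{6}
$$

Otherwise there is a sequence of such measures for which the left side equals $1$ and the right side tends to $0$.

List the atoms as $\theta^{(1)},\dots,\theta^{(H)}$, with repetitions if needed. For any coordinates $i_1,\dots,i_H$, the polynomial $\prod_h(\theta_{i_h}-\theta^{(h)}_{i_h})$ vanishes on all atoms. Multiplying it by monomials expresses each moment of degree at least $H$ as a bounded combination of moments of lower degree. So each moment stays bounded along the sequence.

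Pass to a subsequence on which every moment converges, with limit $\mu^*_\beta$. The Hankel matrix $(\mu^*_{\beta+\gamma})$ has rank at most $H$, because its minors of order $H+1$ vanish along the sequence.

Let $\beta$ be the first index in graded lexicographic order with $\mu_\beta^*\ne0$. Then $|\beta|<H$. Consider the submatrix $(\mu^*_{\gamma+\beta-\gamma'})$, where $\gamma,\gamma'\le\beta$ coordinatewise. Its entry vanishes when $\gamma$ precedes $\gamma'$, and its diagonal entries equal $\mu_\beta^*$. Therefore

$$
2^{|\operatorname{supp}\beta|}\le\prod_i(\beta_i+1)\le H .
$$

This gives $|\operatorname{supp}\beta|\le m-1$, so $\mu^*_\beta=0$, a contradiction.

**Step 3: mosaics control sparse moments.** Fix tokens $a,b_1,\dots,b_{m-1}$. A mosaic with proportions $p=(p_0,\dots,p_{m-1})$ of these tokens satisfies $\|M\|^2\ge p_0\,\phi(p)^2$, where

$$
\phi(p)=\sum_h\frac{v_h(a)}{p_0+\sum_{i\ge1}p_i\,\rho_h(a,b_i)}=\frac{G(p)}{D(p)}.
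$$

Here $D$ is the product of the $H$ denominators, and $G$ is homogeneous of degree $H-1$. On the simplex, $D\le R^H$.

For uniformly random counts, the quadratic form $G\mapsto\mathbb E_p[p_0G(p)^2]$ is positive definite by (F1). As $N\to\infty$, it converges to the corresponding integral over the simplex, which is also positive definite. Hence, uniformly in $N$, every coefficient of $G$ has square $\lesssim\mathbb E_p\|M\|^2$.

The coefficients of $D$ are bounded and $D(1,0,\dots,0)=1$. So the same estimate holds for the Taylor coefficients of $u\mapsto\phi(1,u)$ at $0$ of degree below $H$. The coefficient of $u^\beta$ is $(-1)^{|\beta|}\binom{|\beta|}{\beta}\mu_\beta(a;b)$. Averaging over the tokens gives

$$
\mathbb E_{q^{\otimes m}}\,\mu_\beta^2\lesssim\mathcal E_Q^{\rm map}\qquad\text{for }|\beta|<H.\tag{7}
$$

**Step 4: from independent to dependent tokens.** Fix $\beta$ as in (7), and call the $m$ tokens $a_1,\dots,a_m$. Since $\rho_h(a,b)=w_h(b)/w_h(a)$, we can write $\mu_\beta=\sum_h\prod_{i=1}^mf_{h,i}(a_i)$ with bounded functions $f_{h,i}$.

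For each $i$, rotate the vector $(f_{1,i},\dots,f_{H,i})$ so that its new coordinates $g_{j,i}$ are orthogonal in $L^2(q)$. Let $\sigma_{j,i}^2=\mathbb E_qg_{j,i}^2$. Then

$$
\mu_\beta=\sum_{J\in[H]^m}c_J\prod_ig_{J_i,i}(a_i),\qquad
\Delta:=\mathbb E_{q^{\otimes m}}\mu_\beta^2=\sum_Jc_J^2\prod_i\sigma_{J_i,i}^2,
$$

with bounded $c_J$ and $g_{j,i}$.

Take any joint law of the tokens whose marginals all equal $q$. Bound all but one of the factors in term $J$ by their suprema. The second moment of this term is then

$$
\lesssim c_J^2\min_i\sigma_{J_i,i}^2\le|c_J|^{2-2/m}\Delta^{1/m}\lesssim\Delta^{1/m}.
$$

So $\mathbb E\mu_\beta^2\lesssim\Delta^{1/m}$ under this joint law.

When $x\sim P$, each token in (5) has law $q$. Each moment on the right of (6) involves $a$ and at most $m-1$ of the $b_i$. Combining (5), (6), (7) and the last estimate proves the theorem. ∎

### C.3. Proof of Proposition 5

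Suppose $\mathcal E_P^{\rm logit}\ge\varepsilon$, and put $\eta=\sqrt{\varepsilon/2}/N$. By (4), with probability at least $p_*$ a real image has an entry with $\|M[n]\|_2\ge\eta$. With $a=x_n$, this entry is

$$
\sum_h\frac{v_h(a)}{1+\sum_{j\ne n}\rho_h(a,x_j)}.
$$

Write $\rho(a,b)=(\rho_h(a,b))_h\in[0,\infty]^H$. By uniform continuity, we can partition $[0,\infty]^H$ into $J=J(H,N,\eta)$ cells with the following property. Moving every $\rho(a,x_j)$ within its cell changes the entry by at most $\eta/2$.

Put $\gamma=p_*/(2JN^2)$. Call $(a,b)$ *rare* if, for $b'\sim q_2(\cdot\mid a)$, the vector $\rho(a,b')$ falls in the cell of $\rho(a,b)$ with probability below $\gamma$. Rare pairs have $q_2$-mass at most $J\gamma$. So a real image contains a rare pair with probability at most $N^2J\gamma=p_*/2$.

With probability at least $p_*/2$, a real image therefore has a large entry and no rare pair. Let $B$ be the set of tokens at the large entries of such images. Then $q(B)\ge p_*/(2N)$.

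Given $x_1\in B$, the pool reproduces the $N-1$ cells of one such image with probability at least $\gamma^{N-1}$. In that event, $\|M[1]\|_2\ge\eta/2$. Hence

$$
\mathcal E_Q^{\rm map}\ge\frac{p_*}{2N}\,\gamma^{N-1}\,\frac{N\eta^2}{4}=:\delta.\qquad∎
$$

## D. Extended Discussions and Limitations

**On the architecture.** Model (1) has no positional encoding, no mixing of patches before the readout and no nonlinearity after it. The counterexamples apply to any student class that contains these readouts. They need a trainable patch embedding of width only $C+k+1$, which stores the label, the part and the level. The positive results do not cover deep transformers.

**On what the lower bounds mean.** They show that a small loss on a fixed pool cannot certify real accuracy. They do not show that gradient descent finds the bad student. They also do not cover a synthesizer that inspects the final student.

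**On the constants.** Theorem 2 is sharp in its exponent of $V$, with the other parameters fixed. The constants in its positive direction and in Theorem 4(1) come from compactness and are not explicit. All guarantees concern population errors, and we report no experiments.

**On what remains open.** We do not determine the optimal power law for logit-only distillation with bounded weights. We also do not know whether pair statistics remove the dependence on $V$ when only logits are matched.
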